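# Convex Federated Learning with Soft Byzantine-Resilient Aggregation: Momentum Stalls and Weight Decay Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft $\gamma$-Byzantine resilient aggregation rule returns a vector that is aligned with the true gradient and has a controlled second moment. This is known to suffice for server-side Nesterov's momentum to find small gradients. We ask how small a *loss* it guarantees when the loss is convex. First, on one smooth convex loss in the plane, every momentum method stays a constant above the minimum forever, whatever its stepsize and momentum schedule. Second, a vanishing weight decay restores convergence at the rate $K^{-1/3}$ in $K$ communication rounds. Third, no deterministic or randomized server algorithm improves this rate or its leading constant. The dimension-free minimax error is asymptotically $(2Lc_2R^4/(3\rho^2K))^{1/3}$, where $L$ is the smoothness constant, $R$ bounds the initial distance to a minimizer, $\rho=1-\sin\gamma$, and $c_2$ is the additive second-moment constant. For $\mu$-strongly convex losses, it is asymptotically $Lc_2/(2\mu^2\rho^2K)$, which exceeds the rate for unbiased gradients by a factor of the order of the condition number.

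**Index Terms.** Federated learning, Byzantine resilience, momentum, weight decay, oracle complexity.

## I. Introduction

In federated learning (FL), a server trains a model from gradients uploaded by workers, some of which may be Byzantine. The server protects itself with a robust aggregation rule [1], [2] and passes the result to an optimizer. Each update costs a communication round, so the optimizer should make the best use of whatever the rule guarantees.

Xu et al. [3] describe this guarantee by *soft $\gamma$-Byzantine resilience*. Under this condition, they prove that their Byrd-NAFL algorithm, which applies Nesterov's momentum at the server, finds approximate stationary points of smooth losses. The condition permits a bias that is orthogonal to the gradient and does not shrink with it. An adversary can therefore keep pushing the model along the level sets of the loss.

A stationarity bound does not detect this motion. On a convex loss, a small gradient certifies a small loss gap only if the model is not too far from a minimizer, and the adversary influences that distance. We therefore ask: *does soft resilience allow the server to minimize a convex loss, and how many rounds does this take?*

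### A. Related Works

*Byzantine resilience.* An angle condition on the aggregate was introduced together with Krum [1]. Later analyses bound the distance between the aggregate and the honest mean [2]. Gaucher et al. [4] turn such bounds into an inexact gradient oracle and obtain accelerated convergence to an error floor for strongly convex losses. For convex losses with an absolute gradient error $\zeta\le LR$, the floor is of order $\zeta R$ [5].

*Biased gradients.* Soft resilience is a pseudogradient condition in the sense of Polyak and Tsypkin [6]. It is also a special case of the Biased ABC assumption of Demidovich et al. [7], who analyze stochastic gradient descent (SGD) for non-convex, Polyak–Łojasiewicz, and strongly convex losses. Bottou et al. [8] additionally require the mean of the estimate to be $O(\|\nabla f\|)$, which excludes a persistent orthogonal bias. Their strongly convex rate has the same order as the one proved optimal here.

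For a relative gradient error $\alpha<1$, convex losses can be minimized to accuracy $\varepsilon$ in $O(LR^2/((1-\alpha)\varepsilon))$ steps [9], and lower bounds for linear-span methods appear in [10]. The formal substitution $1-\alpha\approx\rho^2\varepsilon^2/(c_2R^2)$ predicts our exponent $1/3$. It is not a reduction, because a point with a large loss gap can have an arbitrarily small gradient. We know of no earlier bound in terms of $R$ for general convex losses under soft resilience that tends to zero with $K$.

*Proof techniques.* Anchoring to the initial point goes back to Halpern [11]. Weight decay replaces a bounded-sublevel-set assumption in [12], [13], where it keeps the iterates bounded. In our setting, bounded iterates turn out to be incompatible with convergence. Our planar example adapts the classical use of functions such as $y^2/t$ to show that stationary sequences need not be minimizing [14]. Our lower bounds use smoothed maxima of affine functions [15], [16] and randomly rotated chains [17], [18]. The new task is to keep the aggregate resilient at every point that the server can reach, without losing a constant factor.

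### B. Our Contributions

- We construct one convex loss and one admissible attack on which Byrd-NAFL, heavy-ball momentum, and SGD fail under every schedule (Theorem 1).
- We prove that SGD with a vanishing weight decay converges at the rate $K^{-1/3}$, at the last iterate and without knowing $K$ (Theorem 2).
- We determine the minimax error, including its leading constant, for convex and for strongly convex losses (Theorem 3). The lower bounds cover randomized servers and need no gradient noise.
- We show that every convergent server must allow unbounded iterates (Proposition 1).

Table I compares these rates with those for unbiased gradients.

**Table I.** Leading term of the error after $K$ rounds.

| Loss | Unbiased, variance $\sigma^2$ [19], [20] | Soft resilient, $\sigma^2=c_2/\rho^2$ |
|---|---|---|
| Convex | $O(\sigma R/\sqrt K)$ | $\big(2L\sigma^2R^4/(3K)\big)^{1/3}$ |
| $\mu$-strongly convex | $O(\sigma^2/(\mu K))$ | $L\sigma^2/(2\mu^2K)$ |

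**Organization.** Section II describes the model. Section III presents the algorithm and the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Description and Preliminaries

### A. Soft Byzantine-Resilient Aggregation

Among $N$ workers, $H$ are honest, and $f:\mathbb R^d\to\mathbb R$ is the average of their losses. In round $k$, the server broadcasts $x_k$ and aggregates the $N$ uploads into a vector $\nabla_k$. We write $\mathbb E_k$ for the expectation conditional on everything that precedes these uploads.

**Assumption 1** (Soft $\gamma$-Byzantine resilience [3]). With $\rho=1-\sin\gamma>0$ and positive constants $c_1,c_2$, every round satisfies

$$\langle\mathbb E_k\nabla_k,\nabla f(x_k)\rangle\ge\rho\|\nabla f(x_k)\|^2,\tag{1}$$

$$\mathbb E_k\|\nabla_k\|^2\le c_1\|\nabla f(x_k)\|^2+c_2.\tag{2}$$

We assume $c_1>\rho^2$. For $c_1<\rho^2$, the two conditions contradict each other wherever the gradient is large. It is convenient to set

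$$g_k=\nabla_k/\rho,\qquad c=c_1/\rho^2>1,\qquad\sigma^2=c_2/\rho^2 .$$

We call a vector $g$ *admissible at $x$* if

$$\langle g,\nabla f(x)\rangle\ge\|\nabla f(x)\|^2,\qquad\|g\|^2\le c\|\nabla f(x)\|^2+\sigma^2.\tag{3}$$

Assumption 1 holds if each $g_k$ is admissible at $x_k$. The true gradient is always admissible.

### B. Server Algorithms and the Minimax Error

We place the origin at the initial model, so that $x_0=0$.

**Assumption 2** (Smoothness and convexity). The loss $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0\le\mu\le L$. It has a minimizer $x^*$ with $\|x^*\|\le R$.

The case $\mu=0$ means that $f$ is convex. We write $f^*=f(x^*)$.

A *server algorithm* computes $x_k$ as a measurable function of $\nabla_0,\dots,\nabla_{k-1}$ and a random seed. It may know $d$, $K$, and all the constants above. The minimax error is

$$\mathcal E_K(\mu)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\,(\nabla_k)}\ \mathbb E[f(x_K)-f^*],$$

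where the last supremum is subject to Assumptions 1 and 2.

### C. Revisiting Server-Side Momentum

Byrd-NAFL starts from $z_0=0$ and sets $z_{k+1}=\beta z_k+\nabla_k$ and $x_{k+1}=x_k-\eta(\beta z_{k+1}+\nabla_k)$. Hence it has the form

$$x_{k+1}=x_k-\sum_{j=0}^k\pi_{k,j}\nabla_j,\qquad\pi_{k,j}\ge0.\tag{4}$$

We call any algorithm of the form (4) a *momentum method*, and we allow its coefficients to be random and history-dependent. This class contains SGD, heavy-ball momentum, norm clipping, normalized steps, and the momentum decay strategies tested in [3].

## III. Anchored SGD and Its Convergence Analysis

### A. Anchored SGD Algorithm

Convexity gives

$$\langle\nabla f(x),x\rangle\ge f(x)-f^*-R\|\nabla f(x)\|.\tag{5}$$

Thus $-x$ is a descent direction whenever the gradient is small compared with the loss gap. These are the points at which (1) promises little progress. Algorithm 1 combines the two directions and leaves the workers stateless.

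> **Algorithm 1: Anchored SGD**
>
> For $k=0,1,2,\dots$:
>
> 1. Broadcast $x_k$, aggregate the uploads into $\nabla_k$, and set $g_k=\nabla_k/\rho$.
> 2. Set
> $$\theta_k=\frac4{3(k+1)},\qquad\tilde\eta_k=\Big(\frac{\theta_k^2R^2}{4L\sigma^2}\Big)^{1/3},\qquad\eta_k=\frac1{cL+1/\tilde\eta_k}.$$
> 3. Update
> $$x_{k+1}=\frac{x_k-\eta_kg_k}{1+\theta_k}.$$

### B. Theoretical Results

We first show that momentum alone cannot minimize a convex loss. The proofs of Theorems 1–3 and Proposition 1 are in Appendices A–D, respectively.

**Theorem 1.** *There are a convex loss $f$ on $\mathbb R^2$ satisfying Assumption 2 and a map $G$, with $G(x)$ admissible at every $x$, such that the following holds. If $g_k=G(x_k)$, then every momentum method satisfies*

$$f(x_k)-f^*\ge\frac1{16}\min\Big\{\frac{LR^2}{400},\frac{\sigma R}{42}\Big\}\qquad\text{for all }k\ge0.$$

This is consistent with the stationarity bound of [3]. The gradient can tend to zero while the model drifts to infinity and the loss stays high.

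**Remark 1** (Realization by Krum). Let $H\ge3$ and $N-H\ge2$. Append $H$ coordinates on which $f$ does not depend. Give honest worker $i$ exact gradients of $f+\langle b_i,\cdot\rangle$, where the $b_i$ form a centered regular simplex of radius $\omega$ in the new coordinates. Let all Byzantine workers upload $\rho G(x_k)$.

In our example, $\rho G-\nabla f$ is bounded, and we take $\omega$ to be at least its supremum norm. Squared distances between uploads then exceed $2\omega^2$ for two honest workers, equal a common value in $(0,2\omega^2]$ for a mixed pair, and vanish for two Byzantine workers. Krum therefore returns $\rho G(x_k)$, and the resulting run satisfies Assumption 1.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $C=(2L\sigma^2R^4/3)^{1/3}$. For every $K\ge0$, Algorithm 1 satisfies*

$$\mathbb E[f(x_K)-f^*]+\frac{2L\,\mathbb E\|x_K\|^2}{3(K+1)}\le\frac C{(K+1)^{1/3}}+\frac{3C+6cLR^2}{K+1}.\tag{6}$$

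Our main result shows that the first term on the right of (6) cannot be improved.

**Theorem 3.** *Fix $L,R,\rho,c_1,c_2$ as above. For convex losses,*

$$\lim_{K\to\infty}K^{1/3}\mathcal E_K(0)=\Big(\frac{2Lc_2R^4}{3\rho^2}\Big)^{1/3}.\tag{7}$$

*For every $\mu\in(0,L]$,*

$$\lim_{K\to\infty}K\,\mathcal E_K(\mu)=\frac{Lc_2}{2\mu^2\rho^2}.\tag{8}$$

*Algorithm 1 attains (7), and the SGD update $x_{k+1}=x_k-g_k/(cL+\mu k)$ attains (8).*

Consequently, accuracy $\varepsilon$ on convex losses costs $(1+o(1))\,2Lc_2R^4/(3\rho^2\varepsilon^3)$ rounds. In neither class can server-side momentum save a constant fraction of the rounds. With unbiased gradients, $L$ affects only lower-order terms. Under soft resilience, it enters the leading term for every algorithm.

Projection onto a ball is the usual way to stop a model from drifting. The next result rules it out.

**Proposition 1** (Unbounded iterates are necessary). *Let $\mu=0$ and $D\ge R$. If a server algorithm on $\mathbb R^2$ satisfies $\mathbb E\|x_K\|\le D$ on every instance, then on some instance*

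$$\mathbb E[f(x_K)-f^*]\ge\frac{R^2}{8D/\sigma+4/L}.$$

An error of order $K^{-1/3}$ therefore requires traveling a distance $\Omega(K^{1/3})$, although a minimizer is known to lie within distance $R$. By (6), Algorithm 1 has $\mathbb E\|x_K\|=O(K^{1/3})$, so it is also optimal in this respect.

**Remark 2** (Relaxed alignment). For standard robust rules under bounded variance and heterogeneity, [3] verifies (1) with a constant $c_3>0$ subtracted on the right. This adds $\eta c_3/\rho$ to the bound (10) below. Constant parameters $\eta\le1/(cL)$ and $\theta=2\eta\sqrt{c_3/\rho}/R$ in Algorithm 1 then give

$$\limsup_{K\to\infty}\mathbb E[f(x_K)-f^*]\le R\sqrt{c_3/\rho}+O(\eta).$$

## IV. Concluding Remarks

Soft $\gamma$-Byzantine resilience suffices to minimize smooth convex losses, but momentum methods do not inherit this guarantee. A vanishing weight decay achieves it in the asymptotically smallest number of rounds.

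Our lower bounds concern servers that see only the aggregate and rely only on Assumption 1. A particular rule may have more structure, and a server that tracks individual workers has more information. The lower bounds in Theorem 3 also let the dimension grow with $K$, so the minimax rate in a fixed dimension remains open. We report no experiments.

## Appendix A: Proof of Theorem 1

*The loss.* Define

$$\varphi(t,y)=\max_{0\le z\le1}(3z^2y-2z^3t).$$

This function is convex, nonnegative, and $\sqrt{13}$-Lipschitz. In the sector $0<y\le t$, it equals $y^3/t^2$, with maximizer $z=y/t$ and gradient $(-2z^3,3z^2)$. Elsewhere it equals $\max\{0,3y-2t\}$. Where $\varphi>0$, the maximizer is unique, so $\varphi$ is $C^1$ there. Inside the sector, $\|\nabla^2\varphi\|=6z(1+z^2)/t\le12/t$ and $\varphi\le t$.

Let $\chi(s)=4s^2$ on $[0,1/8]$ and $\chi(s)=s-1/16$ for $s\ge1/8$. Then $\chi\circ\varphi$ is convex, $C^1$, and piecewise $C^2$. Since $\chi''\le8$ and $\chi'(s)\le8s$, its Hessian has norm at most $8\cdot13+8\cdot12=200$.

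Put $r=R/\sqrt2$ and $\varepsilon=\min\{LR^2/400,\sigma R/42\}$. Use the coordinates $(t,y)=(1,1)+x/r$, and set $f(x)=\varepsilon\chi(\varphi(t,y))$. Then $f$ is $L$-smooth, and it attains its minimum $0$ at $x^*=-r(1,1)$, which has norm $R$.

*The aggregate.* Let

$$\psi(t)=\tfrac12(t^{2/3}+t^{1/3}),\qquad\Omega=\{(t,y):t\ge1,\ \psi(t)\le y\le t\}.$$

On $[1,\infty)$, the function $\psi$ is concave and $0<\psi'\le1/2$. On $\Omega$, we have $\varphi\ge1/8$, so $f\ge\varepsilon/16$ and $\nabla f=(\varepsilon/r)(-2z^3,3z^2)$. Define

$$G=-\frac{26\varepsilon}r\,(1,\psi'(t))\ \text{ on }\Omega,\qquad G=\nabla f\ \text{ elsewhere}.$$

To check admissibility on $\Omega$, write $a=t^{-1/3}\le1$. Then $3\psi'(t)=a+a^2/2$ and $z\ge z_0:=(a+a^2)/2$. The expression $2z-3\psi'(t)-z^2/2$ increases in $z\in[0,1]$, and at $z_0$ it equals $(a^2-z_0^2)/2\ge0$. Hence

$$\langle G,\nabla f\rangle=26\frac{\varepsilon^2}{r^2}z^2\big(2z-3\psi'(t)\big)\ge13\frac{\varepsilon^2}{r^2}z^4\ge\|\nabla f\|^2.$$

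Also, $\|G\|^2\le1690\varepsilon^2/R^2\le\sigma^2$. This proves (3).

*Invariance.* The initial point $(1,1)$ lies in $\Omega$. Suppose that $(t_j,y_j)\in\Omega$ for $j\le k$ and that $t_0\le\dots\le t_k$. By (4), the next step $(p,q)$ is a nonnegative combination of the vectors $(1,\psi'(t_j))$. Since $\psi'$ decreases, $p\ge0$ and $\psi'(t_k)p\le q\le p/2$. Concavity gives

$$\psi(t_k+p)\le\psi(t_k)+\psi'(t_k)p\le y_k+q\le t_k+p.$$

By induction, all iterates lie in $\Omega$, where $f\ge\varepsilon/16$. ∎

## Appendix B: Proof of Theorem 2

Fix $k$, and drop the index from $\theta_k,\eta_k,\tilde\eta_k$. Put $u=\nabla f(x_k)$, $s=x_{k+1}-x_k$, and $\Delta_k=f(x_k)-f^*$. The update can be written in two ways:

$$(1+\theta)s=-\eta g_k-\theta x_k,\qquad s+\theta x_{k+1}=-\eta g_k.$$

Squaring the second form and using $2\langle s,x_{k+1}\rangle=\|x_{k+1}\|^2-\|x_k\|^2+\|s\|^2$ gives

$$(1+\theta)\|s\|^2=\eta^2\|g_k\|^2+\theta\|x_k\|^2-\theta(1+\theta)\|x_{k+1}\|^2.$$

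Multiply the smoothness inequality $\Delta_{k+1}\le\Delta_k+\langle u,s\rangle+\frac L2\|s\|^2$ by $1+\theta$. Substituting the first form, the last identity, and (5), we obtain

$$(1+\theta)\Big(\Delta_{k+1}+\frac{L\theta}2\|x_{k+1}\|^2\Big)\le\Delta_k+\frac{L\theta}2\|x_k\|^2+Z,\tag{9}$$

where $Z=\theta R\|u\|-\eta\langle u,g_k\rangle+\frac{L\eta^2}2\|g_k\|^2$.

Since $cL\eta\le1$, we have $(1-cL\eta/2)^{-1}\le1+cL\eta$. Assumption 1 and maximization over $\|u\|$ yield

$$\begin{aligned}\mathbb E_kZ&\le\theta R\|u\|-\eta\Big(1-\frac{cL\eta}2\Big)\|u\|^2+\frac{L\sigma^2\eta^2}2\\&\le\frac{\theta^2R^2}4\Big(\frac1\eta+cL\Big)+\frac{L\sigma^2\eta^2}2.\end{aligned}\tag{10}$$

Let $m=k+1$. The parameters of Algorithm 1 bound (10) by

$$\frac{\theta^2R^2}{4\tilde\eta}+\frac{L\sigma^2\tilde\eta^2}2+\frac{cL\theta^2R^2}2=\frac C{m^{4/3}}+\frac{8cLR^2}{9m^2}.$$

Define $\Phi_k=\mathbb E[\Delta_k+\frac{L\theta_k}2\|x_k\|^2]$. Because $\theta_{k+1}\le\theta_k$, inequality (9) gives

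$$\Big(1+\frac4{3m}\Big)\Phi_{k+1}\le\Phi_k+\frac C{m^{4/3}}+\frac{8cLR^2}{9m^2}.$$

Let $B=3C+6cLR^2$ and $\epsilon_m=Cm^{-1/3}+B/m$. From $(1+1/m)^{-1/3}\ge1-1/(3m)$, we get

$$\begin{aligned}\Big(1+\frac4{3m}\Big)\epsilon_{m+1}-\epsilon_m&\ge\frac C{m^{4/3}}-\frac{4C}{9m^{7/3}}+\frac B{3m(m+1)}\\&\ge\frac C{m^{4/3}}+\frac{8cLR^2}{9m^2}.\end{aligned}$$

Since $\Phi_0\le LR^2/2\le\epsilon_1$, induction gives $\Phi_K\le\epsilon_{K+1}$, which is (6). ∎

## Appendix C: Proof of Theorem 3

### A. Upper Bounds

Theorem 2 gives the upper bound in (7). For (8), put $\kappa=L/\mu$, $m=k+c\kappa$, and $Q=L\sigma^2/(2\mu^2)$. The stepsize is $1/(\mu m)\le1/(cL)$. Smoothness, Assumption 1, and $\|\nabla f(x_k)\|^2\ge2\mu\Delta_k$ give the standard recursion

$$\mathbb E\Delta_{k+1}\le\Big(1-\frac2m+\frac{c\kappa}{m^2}\Big)\mathbb E\Delta_k+\frac Q{m^2}.$$

Thus $D_k=(m-1)\mathbb E\Delta_k$ satisfies $D_{k+1}\le(1-\frac{1+o(1)}m)D_k+\frac Qm$. Since $\sum1/m$ diverges, $\limsup D_k\le Q$. This holds uniformly over all instances, because the recursion has fixed nonnegative coefficients and $\Delta_0\le LR^2/2$.

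### B. A Criterion for Lower Bounds

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, where $n\ge K$. For a vector $y$, we write $y_{<k}$, $y_{\le k}$, $y_{>k}$, and $y_{\ge k}$ for the vectors obtained by keeping the indicated coordinates and setting the others to zero. The following lemma lets the adversary reveal only one coordinate per round.

**Lemma 1.** *Let $F(y)=h(y)+\frac\nu2\|y\|^2$, where $\nu>0$, $\mu\le\nu\le L$, and $h$ is convex and $(L-\nu)$-smooth with a bounded gradient. Suppose that the minimizer of $F$ has norm at most $R$. Suppose also that there is $\sigma_0\in(0,\sigma)$ such that, whenever $k<K$ and $y_{\ge k}=0$, the gradient $v=\nabla F(y)$ satisfies*

$$v_{\le k}\ne0,\qquad\|v_{>k}\|^2+\frac{\|v_{>k}\|^4}{\|v_{\le k}\|^2}\le\sigma_0^2.\tag{11}$$

*Then $\mathcal E_K(\mu)\ge\inf\{F(y)-\min F:\ y_{\ge K}=0\}$.*

*Proof.* We may assume that the infimum is positive. Fix a smaller $\varepsilon>0$, and fix $\alpha$ with $1<\alpha<\min\{\sqrt c,\sigma/\sigma_0\}$. For $d>n+1$ and $U\in\mathbb R^{d\times(n+1)}$ with orthonormal columns, let

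$$f_U(x)=h(U^\top x)+\frac\nu2\|x\|^2.$$

This loss satisfies Assumption 2 and has the same minimum value as $F$.

For $x\in\mathbb R^d$, set $y=U^\top x$ and $u=\nabla f_U(x)$, and define

$$a=\nabla h(y_{<k}),\quad p=Ua_{\le k}+\nu x,\quad T=\|a_{>k}\|,\quad\hat g_k(x)=\alpha\Big(1+\frac{T^2}{\|p\|^2}\Big)p,$$

with $\hat g_k(x)=0$ if $p=0$. The map $\hat g_k$ depends only on columns $0,\dots,k$ of $U$.

Suppose first that $y_{\ge k}=0$. Then $u=p+Ua_{>k}$ is an orthogonal decomposition, $U^\top p=v_{\le k}\ne0$, and $T=\|v_{>k}\|$. Therefore

$$\langle\hat g_k,u\rangle=\alpha\|u\|^2,\qquad\|\hat g_k\|^2=\alpha^2\Big(\|u\|^2+T^2+\frac{T^4}{\|p\|^2}\Big).$$

By (11), both inequalities in (3) hold strictly.

Next, let $\|x\|\to\infty$. Then $p$ and $u$ both equal $\nu x+O(1)$, and $T=O(1)$, uniformly in $d$ and $U$. Hence $\langle\hat g_k,u\rangle/\|u\|^2\to\alpha$ and $\|\hat g_k\|^2/\|u\|^2\to\alpha^2$. So there is a radius $B$, independent of $d$ and $U$, beyond which every $\hat g_k$ is admissible and $f_U-\min F>\varepsilon$.

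The scalars $\|p\|^2$, $\|u\|^2$, $\langle p,u\rangle$, $T$, and $f_U(x)$ are continuous functions of $(y,\|x\|)$, and these functions do not depend on $d$ or $U$. The set $\{(y,r):\|y\|\le r\le B\}$ is compact. Thus there is $\iota>0$, independent of $d$ and $U$, with the following property. Call $x$ *$k$-safe* if $\|x\|>B$ or $\|y_{\ge k}\|\le\iota$. Then $\hat g_k$ is admissible at all $k$-safe points for $k<K$, and $f_U-\min F>\varepsilon$ at all $K$-safe points.

Fix any server algorithm. Draw $U$ uniformly, and run the algorithm with $g_k=\hat g_k(x_k)$. Then $x_k$ is a function of the seed and columns $0,\dots,k-1$. Given these, each remaining column is uniform on the unit sphere of a $(d-k)$-dimensional subspace. Markov's inequality and a union bound give

$$\Pr\{x_k\text{ is not }k\text{-safe for some }k\le K\}\le\frac{(K+1)(n+1)B^2}{(d-K)\iota^2}.$$

Some fixed $U$ satisfies the same bound over the seed alone.

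For this $U$, let the actual aggregate $g_k$ be $\hat g_k(x_k)$ if $x_k$ is $k$-safe, and $\nabla f_U(x_k)$ otherwise. It is always admissible, and the two runs coincide outside the event above. The expected error is therefore at least $\varepsilon(1-O(1/d))$. Letting $d\to\infty$ and then increasing $\varepsilon$ proves the lemma. ∎

### C. Lower Bound for Convex Losses

Fix $0<\ell<L$, $0<\sigma_1<\sigma_0<\sigma$, $\tau>0$, and $A>0$ with $A^3<2\ell R\sigma_1^2/3$. All asymptotic notation below refers to $K\to\infty$ and is uniform in the indices and in $y$.

Set $n=2K$, $M=\lceil\ln^2K\rceil$, and $w_i=(1+i/M)^{-1/2}$. The sequence $w_i$ decreases and satisfies

$$w_{i+j}\ge w_iw_j,\qquad w_{i-1}-w_i\le\frac1{2M},\qquad\sum_{i=1}^nw_i^2\le M\ln\Big(1+\frac nM\Big).\tag{12}$$

For $0\le j\le K$, define

$$\delta_j=A(j+\tau K)^{-1/3},\quad s_j=\frac{\delta_j^2}{\sigma_1},\quad W_j=\sum_{m=j}^{n-1}w_{m-j}e_m,\quad a_j=\delta_je_n+s_jW_j.$$

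Also put $\delta_{K+1}=0$ and $a_{K+1}=0$. By (12), $\|W_j\|^2=O(\ln^3K)$, so

$$\|a_j\|^2=(\sigma_1+o(1))s_j=O(K^{-2/3})\qquad(j\le K).\tag{13}$$

Define

$$h(y)=\max_{u\in\operatorname{conv}\{a_0,\dots,a_{K+1}\}}\Big\{\langle u,y+Re_n\rangle-\frac{\|u\|^2}{2\ell}\Big\}.$$

As a translate of the conjugate of a $1/\ell$-strongly convex function, $h$ is convex and $\ell$-smooth, and $\nabla h(y)$ is the maximizer. Moreover, $h\ge0$, $h(-Re_n)=0$, and $h(0)\le R\delta_0$.

Let $\nu=K^{-2}$, which is at most $L-\ell$ for large $K$, and let $F=h+\frac\nu2\|\cdot\|^2$. Comparison with $-Re_n$ shows that $\min F\le\nu R^2/2$ and that the minimizer of $F$ has norm at most $R$.

*Step 1: An ordering inequality.* We claim that, for large $K$,

$$\langle a_j-a_{j+1},a_i\rangle<\ell R(\delta_j-\delta_{j+1})\qquad(j\le K,\ i\le K+1).\tag{14}$$

This is immediate for $i=K+1$. For $j=K$, it follows from (13) and $\delta_K=\Theta(K^{-1/3})$.

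Let $j<K$ and $i\le K$. The right side of (14) equals

$$(1+o(1))\frac{\ell R\sigma_1^2}{3A^3}s_j^2,\qquad\text{where}\quad\frac{\ell R\sigma_1^2}{3A^3}>\frac12\quad\text{and}\quad s_j^2=\Theta(K^{-4/3}).$$

The left side equals

$$\delta_i(\delta_j-\delta_{j+1})+s_i(s_j-s_{j+1})\langle W_{j+1},W_i\rangle+s_is_j\langle W_j-W_{j+1},W_i\rangle.$$

The first two terms are $O(K^{-5/3})$ and $O(K^{-7/3}\ln^3K)$, so both are $o(s_j^2)$.

The vector $W_j-W_{j+1}$ has entry $1$ at coordinate $j$ and entry $-(w_{m-1}-w_m)$ at coordinate $j+m$ for $1\le m\le n-1-j$. Hence the third term is nonpositive if $i>j$. If $t=j-i\ge0$, then (12) and $n-1-j\ge K$ give

$$\begin{aligned}\langle W_j-W_{j+1},W_i\rangle&\le w_t\Big(1-\sum_{m=1}^K(w_{m-1}-w_m)w_m\Big)\\&=\frac{w_t}2\Big(1+w_K^2+\sum_{m=1}^K(w_{m-1}-w_m)^2\Big)\\&=\Big(\frac12+o(1)\Big)w_t.\end{aligned}$$

Finally, for large $K$ and $0\le t\le K$,

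$$(s_i/s_j)^2\le\big(1+t/(\tau K)\big)^{4/3}=1+O(t/K)\le1+t/M.$$

Thus $s_iw_t\le s_j$, and the third term is at most $(1/2+o(1))s_j^2$. This proves (14).

*Step 2: Only early vertices are active.* Let $k<K$ and $y_{\ge k}=0$. Write $u=\nabla h(y)=\sum_j\lambda_ja_j$ as a convex combination. By first-order optimality, $\lambda_j>0$ only if $j$ maximizes

$$P_j=\langle a_j,\ y+Re_n-u/\ell\rangle.$$

For $j\ge k$, we have $\langle a_j,y\rangle=0$. Hence (14) gives $P_k>P_{k+1}>\dots>P_{K+1}$, and so $\lambda_j=0$ for $j>k$.

*Step 3: The revealed part of the gradient is large.* Let

$$V=e_k+\frac1M\sum_{i=1}^kw_ie_{k-i}.$$

By (12), $\|V\|=1+o(1)$. For $j\le k$ and $t=k-j$,

$$\langle V,W_j\rangle=w_t+\frac1M\sum_{i=1}^tw_iw_{t-i}\ge w_t^2\Big(1+\frac tM\Big)=1.$$

Put $\bar s=\sum_{j\le k}\lambda_js_j\ge s_K$. Then $\langle V,u\rangle\ge\bar s$, so $\|u_{\le k}\|\ge(1-o(1))\bar s$.

Now let $v=\nabla F(y)=u+\nu y$. Convexity gives $\langle u,y\rangle\ge h(y)-h(0)\ge-R\delta_0$. Since $\nu R\delta_0=o(s_K^2)$,

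$$\|v_{\le k}\|^2\ge\|u_{\le k}\|^2-2\nu R\delta_0\ge(1-o(1))\bar s^2.$$

On the other hand, (13) and Jensen's inequality give

$$\|v_{>k}\|^2\le\|u\|^2\le(\sigma_1+o(1))\bar s=o(1).$$

The sum in (11) is therefore at most $\sigma_1^2+o(1)$, and Lemma 1 applies for large $K$.

*Step 4: The loss gap.* If $y_{\ge K}=0$, choosing $u=a_K$ in the definition of $h$ gives

$$F(y)-\min F\ge R\delta_K-\frac{\|a_K\|^2}{2\ell}-\frac{\nu R^2}2=(1-o(1))\frac{RA}{((1+\tau)K)^{1/3}}.$$

Thus $\liminf K^{1/3}\mathcal E_K(0)\ge RA(1+\tau)^{-1/3}$. Letting $\tau\to0$, $\ell\to L$, $\sigma_1\to\sigma$, and $A^3\to2LR\sigma^2/3$ proves (7).

### D. Lower Bound for Strongly Convex Losses

Fix $0<\sigma_0<\sigma$ and $0<A<L\sigma_0^2/\mu^3$. Let $M$ and $J$ be large integers, to be chosen independently of $K$. Put $\Gamma=1/\mu-1/L$ and $\ell_i=\mu+(L-\mu)i/M$. Define $q\in\mathbb R^M$ by

$$q_i=\sqrt{\frac{L\mu}{M\ell_i\ell_{i+1}}},\qquad0\le i<M.$$

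We have $\Gamma q_i^2=1/\ell_i-1/\ell_{i+1}$ and $\ell_{i+1}/\ell_i\le1+\kappa/M$. Hence

$$\|q\|=1,\qquad\frac1L+\Gamma\|q_{\ge i}\|^2=\frac1{\ell_i},\qquad(\ell_iq_i)^2\ge\frac{L\mu}{M+\kappa}.\tag{15}$$

For $L=\mu$, these relations follow directly from $q_i^2=1/M$.

Let $\bar b=\lceil K/M\rceil$ and $n=\bar bM$. Split the coordinates $0,\dots,n-1$ into consecutive blocks $b=0,\dots,\bar b-1$ of length $M$. Set

$$S_b=\frac A{M(b+J)},\qquad t_b=\sqrt{S_b-S_{b+1}},$$

so that

$$\frac MAS_{b+1}^2\le t_b^2\le\frac{S_{b+1}}J.\tag{16}$$

Let $\xi\in\mathbb R^{n+1}$ have block $b$ equal to $t_bq$ and last coordinate $\sqrt{S_{\bar b}}$. Then $\|\xi\|^2=S_0\le R^2$ for large $J$.

Let $\Pi=I-qq^\top$ and $r_b=(2\kappa+1)t_b$. Let $\operatorname{hub}_r(z)$ equal $\|z\|^2/2$ for $\|z\|\le r$ and $r\|z\|-r^2/2$ otherwise. Writing $(\cdot)^{(b)}$ for block $b$, define

$$F(y)=\frac\mu2\|y+\xi\|^2+(L-\mu)\sum_b\operatorname{hub}_{r_b}\big(\Pi(y+\xi)^{(b)}\big).$$

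This function has the form required by Lemma 1 with $\nu=\mu$, and it attains its minimum $0$ at $-\xi$.

To verify (11), let $k=bM+i<K$ with $0\le i<M$, and let $y_{\ge k}=0$ and $v=\nabla F(y)$. Write $t=t_b$, $z=(y+\xi)^{(b)}$, and $u=v^{(b)}$. Then $z_{\ge i}=tq_{\ge i}$.

*The hidden part.* After block $b$, the gradient equals $\mu\xi$, and this part has squared norm $\mu^2S_{b+1}$. Within block $b$, we have $\|u_{>i}\|\le\mu t+Lr_b\le4\kappa^2\mu t$. By (16),

$$\|v_{>k}\|^2\le\mu^2S_{b+1}(1+16\kappa^4/J).\tag{17}$$

*The revealed part.* We claim that

$$\|v_{\le k}\|\ge\|u_{\le i}\|\ge\frac{t\sqrt{L\mu}}{\sqrt{M+\kappa}+\sqrt\kappa}.\tag{18}$$

Suppose first that $\|z\|>r_b$, so that $\|z_{<i}\|>2\kappa t$. As a function of $z$, the contribution of block $b$ to $F$ is $\mu$-strongly convex and $L$-smooth, with minimizer $0$. Its gradient at $z_{\ge i}$ has norm at most $Lt$. Strong monotonicity between $z$ and $z_{\ge i}$ gives $\|u_{<i}\|\ge\mu\|z_{<i}\|-Lt\ge Lt$, which implies (18).

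Suppose next that $\|z\|\le r_b$. Then $u=\mu z+(L-\mu)\Pi z$, or equivalently $z=u/L+\Gamma\langle q,u\rangle q$. The coordinates from $i$ onward show that $u_{\ge i}=\zeta q_{\ge i}$, where

$$\zeta/L=t-\Gamma\langle q,u_{<i}\rangle-\Gamma\zeta\|q_{\ge i}\|^2.$$

By (15) and $\Gamma\le1/\mu$,

$$t=\frac{u_i}{\ell_iq_i}+\Gamma\langle q,u_{<i}\rangle\le\|u_{\le i}\|\Big(\sqrt{\frac{M+\kappa}{L\mu}}+\frac1\mu\Big),$$

which is (18).

*Conclusion.* By (16)–(18), the sum in (11) is at most

$$\frac{\mu^2A}{MJ}\Big(1+\frac{16\kappa^4}J\Big)+\frac{\mu^3A}L\Big(1+\frac{16\kappa^4}J\Big)^2\frac{(\sqrt{M+\kappa}+\sqrt\kappa)^2}M.$$

As $M,J\to\infty$, this tends to $\mu^3A/L<\sigma_0^2$. We can therefore fix $M$ and $J$ so that (11) holds for all $K$.

If $y_{\ge K}=0$, then $y_n=0$, so

$$F(y)\ge\frac\mu2S_{\bar b}=(1-o(1))\frac{\mu A}{2K}.$$

Applying Lemma 1 and letting $\sigma_0\to\sigma$ and $A\to L\sigma^2/\mu^3$ proves (8). ∎

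## Appendix D: Proof of Proposition 1

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $\mathcal B$ be the disk $\{u:\|u\|^2\le\sigma\langle u,e_1\rangle\}$. Define

$$f_\pm(x)=\max_{u\in\mathcal B}\Big\{\langle u,x\pm Re_2\rangle-\frac{\|u\|^2}{2L}\Big\}.$$

Both functions are convex, $L$-smooth, and nonnegative, and $f_\pm(\mp Re_2)=0$. Their gradients lie in $\mathcal B$, so the constant vector $\sigma e_1$ is admissible everywhere for both. With this aggregate, $x_K$ has the same law under $f_+$ and $f_-$.

For $0\le q\le\sigma/2$, the vectors $u_\pm=(2q^2/\sigma,\pm q)$ satisfy $\|u_\pm\|^2\le2q^2$ and thus belong to $\mathcal B$. Inserting them into the definitions of $f_\pm$ gives

$$\frac12\mathbb E[f_+(x_K)+f_-(x_K)]\ge qR-q^2\Big(\frac{2D}\sigma+\frac1L\Big).$$

The choice $q=R/(4D/\sigma+2/L)\le\sigma/2$ proves the claim for one of the two losses. ∎
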